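# An Asymptotically Exact Dissipation Bound for Accelerating Linear Langevin Systems via Oscillatory Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy production rate of a stationary linear Langevin system is a sum of contributions from the oscillatory modes of its housekeeping flow. The same flow can accelerate relaxation, but the dissipation required for a prescribed acceleration has been unknown. Here we determine it for overdamped systems with linear drift and many modes, at fixed diffusion matrix and stationary distribution. We derive an explicit lower bound, valid in every dimension, on the entropy production rate needed to reach a given spectral gap. The bound is expressed through the Hilbert transform of the ordered equilibrium relaxation rates. It is attained to leading order in the dimension when these rates are bounded above and away from zero, their distribution converges, and the target gap is below their limiting mean. The same Hilbert transform gives the optimal oscillation frequencies. The proof rests on an exact representation of the entropy production rate by a planar Brownian motion that starts at the relaxation eigenvalues. As an application, when the $i$-th rate scales as $i^\alpha$, critical slowing down can be removed at finite dissipation per mode if and only if $\alpha<3$.

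## I. Introduction

Circulating probability currents are a basic feature of nonequilibrium systems, from driven colloids to cortical activity. Sekizawa, Ito and Oizumi [1] showed that, in a linear Langevin system, these currents define a virtual dynamics made of pure oscillations. Each oscillatory mode contributes its squared frequency times its intensity to the housekeeping entropy production rate. They later extended the decomposition to nonlinear forces [2]. Their motivation was the prospect of thermodynamic limits on information processing, such as limits on speed, expressed in terms of oscillations.

A basic measure of speed is the rate at which a system forgets its initial state. This rate matters whenever a steady state is used to represent or sample a distribution [3], and housekeeping currents can increase it without changing that distribution. For linear drift, the largest attainable rate is the mean of the equilibrium relaxation rates [4,5]. Lower bounds on the cost of acceleration were obtained by Kolchinsky, Ohga and Ito for jump processes [6], and by Nagayama, Kolchinsky and Ito for linear Langevin systems [7].

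However, the bound of Ref. [7] can fall short of the true cost by an arbitrarily large factor, even in two dimensions. It also leaves open which oscillatory modes an efficient system should have.

In this paper, we find the cost and the modes for large linear systems (Theorem 3). Take as many of the slowest equilibrium modes as are needed for their mean rate to equal the target rate. List their rates in increasing order as a function $q(\theta)$, and let $\tilde q(\theta)$ be its Hilbert transform. Every linear drift that reaches the target dissipates at least the average of $\tilde q^2/q$ per participating mode. If the equilibrium rates stay in a compact positive interval and have a limiting distribution whose mean exceeds the target, this value is attained asymptotically by a feedforward chain. Its virtual modes have angular frequency $\tilde q$ and intensity $1/q$.

The lower bound comes from a representation that is exact in every dimension (Theorem 2). The equilibrium rates and the mean squared virtual frequencies are reproduced by stopping a planar Brownian motion started at the relaxation eigenvalues. Conversely, large systems approximately realize every such stopping rule. An optimization over nonnormal matrices thus becomes an optimal stopping problem.

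We illustrate the result with two examples: a system with two time scales, and systems with a broad spectrum near criticality.

## II. Background

### A. Oscillatory mode decomposition in the steady state

We consider the Langevin equation in $\mathbb R^d$,

$$
d\boldsymbol x_t=DA\boldsymbol x_t\,dt+\sqrt2\,G\,d\boldsymbol B_t,\qquad D=GG^\top. \tag{1}
$$

Throughout, $D$ is positive definite, all eigenvalues of $DA$ have negative real parts, and the variables are even under time reversal. The stationary covariance solves $DA\Sigma+\Sigma(DA)^\top+2D=0$.

In the steady state, all entropy production is housekeeping. The local mean velocity is $DA^{\rm hk}\boldsymbol x$, where $A^{\rm hk}=A+\Sigma^{-1}$. Define

$$
K=\Sigma^{-1/2}D\Sigma^{-1/2},\qquad Q=-\Sigma^{-1/2}DA^{\rm hk}\Sigma^{1/2},\qquad \Gamma=K+Q. \tag{2}
$$

Then $K$ is positive definite, $Q$ is antisymmetric, and $\Gamma$ is similar to $-DA$. Choosing a linear drift at fixed $D$ and $\Sigma$ amounts to choosing an arbitrary real antisymmetric $Q$.

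Let $\boldsymbol v_k$ be orthonormal eigenvectors of $Q$, with eigenvalues $2\pi\mathrm i\chi_k$. The $\chi_k$ are the frequencies of the virtual dynamics, and the decomposition of Ref. [1] reads

$$
\sigma=\operatorname{tr}(Q^\top K^{-1}Q)=\sum_k(2\pi\chi_k)^2J_k,\qquad J_k=\boldsymbol v_k^*K^{-1}\boldsymbol v_k. \tag{3}
$$

### B. Equilibrium modes and the relaxation rate

Let $\kappa_1\le\dots\le\kappa_d$ be the eigenvalues of $K$, with orthonormal eigenvectors $\boldsymbol e_i$. These are the rates and modes of the equilibrium system $Q=0$. The mean squared virtual angular frequency of the $i$-th equilibrium mode is

$$
\Omega_i^2=\|Q\boldsymbol e_i\|^2=\sum_k(2\pi\chi_k)^2|\boldsymbol e_i^\top\boldsymbol v_k|^2,
\qquad\text{so that}\qquad \sigma=\sum_i\frac{\Omega_i^2}{\kappa_i}. \tag{4}
$$

We call the eigenvalues $\gamma_1,\dots,\gamma_d$ of $\Gamma$ the *relaxation eigenvalues*. The *relaxation rate*, or spectral gap, is $\min_k\operatorname{Re}\gamma_k$. It lies between $\kappa_1$ and $\operatorname{tr}K/d$.

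## III. An inequality between relaxation eigenvalues and virtual frequencies

In this section and the next, we prepare the tools for the main result. Write $z=x+\mathrm iy$. We call a continuous real function $U$ on an open vertical strip *admissible* if it is subharmonic, even in $y$, and concave as a function of $y^2$ for each $x$.

**Theorem 1.** *If $U$ is admissible on a strip containing $[\kappa_1,\kappa_d]$, then*

$$
\sum_kU(\gamma_k)\le\sum_iU(\kappa_i+\mathrm i\Omega_i). \tag{5}
$$

We use the following affine version of Heinävaara's tracial joint spectral measure [8], which extends Stahl's theorem [9]. For completeness, it is proved in Appendix A.

**Lemma 1.** *Let $K$ have distinct eigenvalues and let $M$ be Hermitian. Put $M_{ii}=\boldsymbol e_i^\top M\boldsymbol e_i$ and*

$$
W=\{(\boldsymbol v^*K\boldsymbol v,\boldsymbol v^*M\boldsymbol v):\boldsymbol v\in\mathbb C^d,\ \|\boldsymbol v\|=1\}.
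$$

*There is an integrable function $\rho\ge0$, vanishing outside $W$, such that for all real $a,b$ and all $f\in C^2(\mathbb R)$,*

$$
\operatorname{tr}f(aK+bM)=\sum_if(a\kappa_i+bM_{ii})+b^2\iint f''(ax+bm)\rho(x,m)\,dx\,dm. \tag{6}
$$

We apply the lemma to $K$ and $\Gamma^\top\Gamma$. This pair determines the relaxation eigenvalues through a quadratic matrix polynomial, and its diagonal entries determine the $\Omega_i$.

*Proof of Theorem 1.*

**Step 1: reductions.** Both sides of Eq. (5) vary continuously when the $\kappa_i$ are perturbed with $\boldsymbol e_i$ and $Q$ fixed. We may therefore assume that the $\kappa_i$ are distinct.

Average $U(e^tz+\xi)$ over small real $(t,\xi)$ against a smooth probability density. The result is admissible on a slightly narrower strip, is smooth off the real axis, and approximates $U$ locally uniformly. We may thus assume that $U$ is smooth off the real axis.

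**Step 2: the quadratic polynomial.** Fix $\delta>0$ and set

$$
M=\Gamma^\top\Gamma+\delta I,\qquad L(s)=s^2I-2sK+M=(sI-\Gamma^\top)(sI-\Gamma)+\delta I.
$$

Then $M_{ii}=\kappa_i^2+\Omega_i^2+\delta$. The Cauchy–Schwarz inequality gives $m-x^2\ge\delta$ on $W$. Hence $z(x,m)=x+\mathrm i\sqrt{m-x^2}$ is smooth near $W$, and $E=z(W)$ is a compact subset of the strip on which $y\ge\sqrt\delta$.

If $L(s)\boldsymbol v=0$ for a unit vector $\boldsymbol v$, then $s^2-2sx+m=0$ at a point of $W$. Consequently,

$$
\det L(s)=\prod_{k=1}^d(s-\zeta_k)(s-\bar\zeta_k),\qquad \zeta_k\in E.
$$

For $F$ of class $C^2$ near $E$, define

$$
\mathcal W[F]=\sum_iF(z(\kappa_i,M_{ii}))+\iint\partial_m^2[F(z(x,m))]\,\rho\,dx\,dm.
$$

Since $U$ is concave in $y^2=m-x^2$,

$$
\mathcal W[U]\le\sum_iU\Big(\kappa_i+\mathrm i\sqrt{\Omega_i^2+\delta}\Big). \tag{7}
$$

We will show that

$$
\mathcal W[U]\ge\sum_kU(\zeta_k). \tag{8}
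$$

As $\delta\to0$, the roots of $\det L$ tend to the numbers $\gamma_k,\bar\gamma_k$. Equations (7) and (8) then give Eq. (5).

Choose an open rectangle that contains $E$, is symmetric about the real axis, and has compact closure in the strip. Multiply $\Delta U/(2\pi)$ by a smooth, nonnegative, symmetric cutoff equal to one on this rectangle, and call the resulting measure $\eta$. On the rectangle, $U=h+V$, where $h$ is harmonic and even in $y$, and

$$
V(z)=\frac12\int\ln|\ell_s(z)|\,d\eta(s),\qquad \ell_s(z)=(s-z)(s-\bar z)=s^2-2sx+m.
$$

**Step 3: the harmonic part.** For small real $t$, Eq. (6) gives

$$
\mathcal W[\ln|1-tz|^2]=\ln\det(I-2tK+t^2M)=\sum_k\ln|1-t\zeta_k|^2.
$$

Expanding in $t$, we obtain $\mathcal W[\operatorname{Re}z^n]=\sum_k\operatorname{Re}\zeta_k^n$ for $n\ge1$. The case $n=0$ is immediate. By Runge's theorem, $h$ is a locally uniform limit of linear combinations of these functions, and the derivatives converge as well. Thus $\mathcal W[h]=\sum_kh(\zeta_k)$.

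**Step 4: the potential.** For $\varepsilon>0$, put

$$
\Lambda_\varepsilon(\ell)=\ln\big(\varepsilon+\sqrt{\varepsilon^2+|\ell|^2}\big)=\int_0^{2\pi}\ln\big|2\operatorname{Re}(e^{\mathrm i\theta}\ell)+2\mathrm i\varepsilon\big|\frac{d\theta}{2\pi}.
$$

For $\ell=\ell_s$, the integrand is a smooth function of a real affine function of $(x,m)$, so Eq. (6) applies. Writing $L=L(s)$, we find

$$
\begin{aligned}
\mathcal W[\Lambda_\varepsilon(\ell_s)]
&=\int_0^{2\pi}\ln\big|\det(e^{\mathrm i\theta}L+e^{-\mathrm i\theta}L^*+2\mathrm i\varepsilon I)\big|\frac{d\theta}{2\pi}\\
&\ge\int_0^{2\pi}\ln\big|\det(L+e^{-2\mathrm i\theta}L^*)\big|\frac{d\theta}{2\pi}
\ \ge\ \ln|\det L|.
\end{aligned}
$$

The first inequality holds because $e^{\mathrm i\theta}L+e^{-\mathrm i\theta}L^*$ is Hermitian. The second is Jensen's inequality for the polynomial $\xi\mapsto\det(L+\xi L^*)$.

Let $V_\varepsilon=\frac12\int\Lambda_\varepsilon(\ell_s)\,d\eta(s)$. Integration over $s$ gives $\mathcal W[V_\varepsilon]\ge\sum_kV(\zeta_k)$. Appendix B shows that $\mathcal W[V_\varepsilon]\to\mathcal W[V]$ as $\varepsilon\to0$. Together with Step 3, this proves Eq. (8). ∎

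## IV. Brownian representation of the entropy production rate

Let $Z_t=X_t+\mathrm iY_t$ be a standard planar Brownian motion. Let $\tau$ be its exit time from a strip $x_-<x<x_+$, where $0<x_-<x_+<\infty$. A *randomized stopping time* is a stopping time that may also use an independent uniform random variable.

We use the Baxter–Chacon theorem [10]: randomized stopping times form a compact convex set in the topology generated by the maps $T\mapsto\mathbb E[R_T]$. Here $R$ ranges over processes with paths continuous on $[0,\infty]$ and $\mathbb E\sup_t|R_t|<\infty$.

**Theorem 2.** *(a) Consider a system (1) with $x_-<\kappa_1$ and $\kappa_d<x_+$. Choose $Z_0$ uniformly from $\gamma_1,\dots,\gamma_d$. There is a randomized stopping time $T\le\tau$ such that, for all continuous $f$,*

$$
\frac1d\sum_if(\kappa_i)=\mathbb E[f(X_T)],\qquad
\frac1d\sum_if(\kappa_i)\Omega_i^2=\mathbb E[f(X_T)Y_T^2]. \tag{9}
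$$

*In particular,*

$$
\sigma=d\,\mathbb E\big[Y_T^2/X_T\big]. \tag{10}
$$

*(b) Conversely, choose $Z_0$ uniformly from a finite conjugation-invariant list of points in the strip, and let $T\le\tau$ be any randomized stopping time. There is a sequence of systems (1) whose relaxation eigenvalues have the distribution of $Z_0$ and for which Eq. (9) holds in the limit.*

*Proof of (a).* For continuous functions $\psi,w$ on $[x_-,x_+]$, put $g(z)=\psi(x)+w(x)y^2$. Since $\mathbb E\sup_{t\le\tau}Y_t^2<\infty$, the functionals

$$
(\psi,w)\mapsto\mathbb E[g(Z_{T\wedge\tau})]
$$

form a convex, weak-* compact set as $T$ varies. Suppose that none of them satisfies Eq. (9). The Hahn–Banach theorem then gives a $g$ such that

$$
\frac1d\sum_ig(\kappa_i+\mathrm i\Omega_i)<\inf_T\mathbb E[g(Z_{T\wedge\tau})]\le\frac1d\sum_kU(\gamma_k). \tag{11}
$$

Here $U(z)=\inf_T\mathbb E_z[g(Z_{T\wedge\tau})]$, with the infimum taken over ordinary stopping times. Clearly $U\le g$. Equation (11) therefore contradicts Theorem 1 once we show that $U$ is admissible.

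Evenness in $y$ is immediate. For continuity, drive the motions from $z$ and $z'$ by the same increments. As $z'\to z$, their exit times converge almost surely. By dominated convergence, the expected supremum of the difference between the two stopped payoff processes tends to zero. Thus $U$ is continuous.

One allowed strategy waits until the motion leaves a small disc and then stops nearly optimally. By the strong Markov property, $U$ satisfies the sub-mean inequality and is subharmonic.

It remains to prove concavity in $y^2$. Restrict $T$ to $\{0,h,\dots,nh\}$. The restricted value $U_n$ satisfies

$$
U_0=g,\qquad U_{n+1}(z)=\min\{g(z),\mathbb E_z[U_n(Z_{h\wedge\tau})]\}.
$$

By path continuity and domination, $U_n\to U$ as $h\to0$ and $nh\to\infty$. Minima and pointwise limits preserve concavity. Conditional on the path of $X$, the variable $Y_{h\wedge\tau}$ is Gaussian with mean $y$. It therefore suffices to show that $\mathbb E f(Y^2)$ is concave in $y^2$ when $Y\sim N(y,t)$ and $f$ is concave with at most linear growth.

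The variable $Y^2/t$ is chi-squared with $1+2j$ degrees of freedom, where $j$ is Poisson with mean $y^2/(2t)$. Let $b_j$ be the conditional mean of $f(Y^2)$ given $j$. Increasing $j$ adds independent, identically distributed positive increments to $Y^2$, so $b_{j+2}-2b_{j+1}+b_j\le0$. The second derivative of a Poisson average with respect to its mean is the average of these second differences. This proves the required concavity. ∎

Part (b), which is not needed for the main result, is proved in Appendix C.

## V. Minimum dissipation for a prescribed relaxation rate

### A. Main result

Let $\mu$ be a probability distribution with compact support in $(0,\infty)$, mean $\bar\kappa$, and left-continuous quantile function $\kappa(s)$. For a finite system we use $\mu_d=d^{-1}\sum_i\delta_{\kappa_i}$, whose quantile function is $\kappa_{\lceil ds\rceil}$.

For $\min\operatorname{supp}\mu<r\le\bar\kappa$, there is a unique $p\in(0,1]$ such that

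$$
\frac1p\int_0^p\kappa(s)\,ds=r.
$$

On $0<\theta\le\pi$, define a profile and its Hilbert transform by

$$
q(\theta)=\kappa(p\theta/\pi)=r+\sum_{n\ge1}a_n\cos n\theta,\qquad
\tilde q(\theta)=\sum_{n\ge1}a_n\sin n\theta, \tag{12}
$$

with convergence in $L^2$. Equivalently,

$$
\tilde q(\theta)=-\frac1\pi\int_0^\pi\operatorname{artanh}\Big(\frac{\sin\theta\sin\theta'}{1-\cos\theta\cos\theta'}\Big)\,dq(\theta'). \tag{13}
$$

Finally, set

$$
c(r;\mu)=\frac p\pi\int_0^\pi\frac{\tilde q(\theta)^2}{q(\theta)}\,d\theta. \tag{14}
$$

**Theorem 3.** *(a) If a system (1) has relaxation rate at least $r>\kappa_1$, then*

$$
\sigma\ge d\,c(r;\mu_d). \tag{15}
$$

*More generally, for every nonnegative convex $w\in C^2(0,\infty)$,*

$$
\frac1d\sum_iw(\kappa_i)\Omega_i^2\ge\frac p\pi\int_0^\pi w(q)\,\tilde q^2\,d\theta, \tag{16}
$$

*where $p$ and $q$ are computed from $\mu_d$.*

*(b) Consider a sequence of pairs $(D,\Sigma)$ with $d\to\infty$. Assume that all equilibrium rates lie in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$, that $\mu_d\to\mu$ weakly, and that $\min\operatorname{supp}\mu<r<\bar\kappa$. Let $\sigma_{\min}(r)$ be the least entropy production rate among linear drifts with the given $D$ and $\Sigma$ and with relaxation rate at least $r$. Then*

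$$
\lim_{d\to\infty}\frac{\sigma_{\min}(r)}d=\lim_{d\to\infty}c(r;\mu_d)=c(r;\mu). \tag{17}
$$

*(c) In the setting of (b), take any sequence of such drifts with $\sigma/d\to c(r;\mu)$. Then, for every continuous $f$,*

$$
\frac1d\sum_if(\kappa_i)\Omega_i^2\to\frac p\pi\int_0^\pi f(q)\,\tilde q^2\,d\theta, \tag{18}
$$

*where $p$ and $q$ are computed from $\mu$.*

### B. Derivation of the main result

**Step 1: a reference stopping rule.** For part (a), Theorem 2 provides a stopped motion with $X_0\ge r$ and $X_T\sim\mu_d$. We compare it with a rule based on Gross's conformal Skorokhod embedding [11].

Put $b=q(\pi)$, so that $\kappa_1<r<b$. By Proposition 2 and Sec. 3.1 of Ref. [11], the function $r+\sum_na_n\xi^n$ maps the unit disc conformally onto a domain $\mathcal O$. This domain is the strip $\kappa_1<x<b$ with a pair of slits $\{x=\kappa_j,\ |y|\ge y_j\}$ removed at each intermediate rate. Equation (13) shows that $y_j>0$. By conformal invariance, a motion started at $r$ leaves $\mathcal O$ at $q(\theta)\pm\mathrm i\tilde q(\theta)$, with $\theta$ uniform on $(0,\pi)$.

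We mark the reference process by a circle. With probability $p$, it starts at $r$ and stops on leaving $\mathcal O$. Otherwise, it starts at the real point $\kappa(s)$, with $s$ uniform on $(p,1)$, and stops immediately. Then $X_T^\circ\sim\mu_d$, and $\mathbb E[w(X_T^\circ)(Y_T^\circ)^2]$ is the right-hand side of Eq. (16).

**Step 2: comparison of occupation measures.** We adapt Baernstein's star-function argument [12]. By Itô's formula, the expected occupation measure up to time $T$ has density

$$
u(z)=\frac1\pi\mathbb E\big[\ln|Z_T-z|-\ln|Z_0-z|\big].
$$

Its $x$-marginal has density $\mathbb E|X_T-x|-\mathbb E|X_0-x|$. For $a\ge0$, define

$$
H(x,a)=\mathbb E|X_T-x|-\mathbb E|X_0-x|-\int_{-a}^au(x+\mathrm iy)\,dy.
$$

The logarithmic potential of a segment is jointly continuous in the segment and the evaluation point, and it grows logarithmically. Thus $H$ is continuous. It equals $\int_{|y|>a}u\,dy$ almost everywhere, so $H\ge0$ everywhere.

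On $a>0$, its distributional Laplacian in $(x,a)$ satisfies

$$
\tfrac12\Delta H=\big[\mathbb P(X_T\in dx,|Y_T|\ge a)-\mathbb P(X_0\in dx,|Y_0|\ge a)\big]da\le\mu_d(dx)\,da. \tag{19}
$$

For the reference process, equality holds in $\mathcal O_+=\{x+\mathrm ia\in\mathcal O:a>0\}$. Indeed, $Y_0^\circ=0$, and all the terminal mass at an intermediate rate lies on its slits. Hence $H^\circ-H$ is subharmonic in $\mathcal O_+$.

We now check its boundary values. The density $u^\circ$ is a multiple of the Green function of $\mathcal O$, extended by zero. It is continuous away from $r$ and decays exponentially in $|y|$. Thus $H^\circ(x,a)=0$ when $a>0$ and $x+\mathrm ia\notin\mathcal O$, and $H^\circ\to0$ uniformly as $a\to\infty$.

On the real axis, $X_0$ and $X_0^\circ$ have the same mean. For $x\le b$, this gives

$$
H(x,0)-H^\circ(x,0)=2\big[p(x-r)_+-\mathbb E(x-X_0)_+\big].
$$

The function $\mathbb E(x-X_0)_+$ is convex and vanishes for $x\le r$. At $x=b$, Jensen's inequality gives

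$$
\mathbb E(b-X_0)_+\le\mathbb E(b-X_T)_+=p(b-r).
$$

By convexity, $H(x,0)\ge H^\circ(x,0)$ for all $x\le b$. The maximum principle now yields $H\ge H^\circ$ in $\mathcal O_+$, and hence everywhere.

Applying Itô's formula to $w(x)y^2$, we obtain

$$
\mathbb E[w(X_T)Y_T^2]=\mathbb E[w(X_0)Y_0^2]+\int w(x)H(x,0)\,dx+\iint_{a>0}w''(x)\,a\,H(x,a)\,da\,dx.
$$

Each term is at least its counterpart for the reference process. With Eq. (9), this proves Eq. (16). The choice $w(x)=1/x$ gives Eq. (15).

**Step 3: construction of the drift.** Assume the hypotheses of (b). The quantile functions converge at all continuity points of their limit. The running mean of the limit is strictly increasing where it equals $r$, so the fractions $p$ converge. The profiles $q$ therefore converge boundedly and almost everywhere, and their Hilbert transforms converge in $L^2$. Thus the right-hand sides of Eqs. (14) and (16) converge. From now on, $p$ and $q$ refer to $\mu$.

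Let $N$ be the smallest even integer for which the average of $\kappa_1,\kappa_3,\dots,\kappa_{N-1}$ is at least $r$. This average is nondecreasing in $N$ and differs from that of $\kappa_1,\dots,\kappa_N$ by at most $(\kappa_+-\kappa_-)/N$. Hence $N$ exists for large $d$, and $N/d\to p$.

Put $\theta_j=(2j-1)\pi/N$ for $j=1,\dots,N/2$. In the span of $\boldsymbol e_1,\dots,\boldsymbol e_N$, choose orthonormal coordinates, indexed by sites $l=1,\dots,N$, such that

$$
(\boldsymbol e_{2j-1})_l=\sqrt{2/N}\cos l\theta_j,\qquad (\boldsymbol e_{2j})_l=\sqrt{2/N}\sin l\theta_j.
$$

In these coordinates, define

$$
Q_{ll'}=\operatorname{sgn}(l-l')K_{ll'}, \tag{20}
$$

and set $Q=0$ on the remaining modes. On the chosen span, $\Gamma$ is triangular. Its diagonal entries are

$$
\frac2N\sum_j\big(\kappa_{2j-1}\cos^2l\theta_j+\kappa_{2j}\sin^2l\theta_j\big)\ge r.
$$

The remaining eigenvalues are $\kappa_i\ge\kappa_N\ge r$. The relaxation rate is therefore at least $r$.

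**Step 4: its cost.** We work on the chosen span. Let $P=\sum_{n=0}^{n_0}a_n\cos n\theta$ be a partial sum of $q$, with $a_0=r$. Let $S$ be the shift that maps site $l$ to site $l+1$, and site $N$ to minus site $1$. Put

$$
C=\sum_{n=0}^{n_0}a_n\frac{S^n+S^{-n}}2,\qquad \tilde C=\sum_{n=1}^{n_0}a_n\frac{S^n-S^{-n}}2.
$$

On the plane spanned by $\boldsymbol e_{2j-1}$ and $\boldsymbol e_{2j}$, the matrix $C$ is the scalar $P(\theta_j)$. On the same plane, $\tilde C$ is $\tilde P(\theta_j)$ times a quarter turn.

Entrywise multiplication by $\operatorname{sgn}(l-l')$ does not increase the Hilbert–Schmidt norm. It maps $C$ to $\tilde C$, apart from a bounded number of bounded corner entries. Thus $\|Q-\tilde C\|_{\rm HS}\le\|K-C\|_{\rm HS}+O(1)$, and

$$
\limsup_{d\to\infty}\frac{\|Q-\tilde C\|_{\rm HS}^2}N\le\frac1\pi\int_0^\pi(q-P)^2\,d\theta. \tag{21}
$$

We also have

$$
\frac{\|K^{-1/2}\tilde C\|_{\rm HS}^2}N=\frac1N\sum_j\tilde P(\theta_j)^2\Big(\frac1{\kappa_{2j-1}}+\frac1{\kappa_{2j}}\Big)\to\frac1\pi\int_0^\pi\frac{\tilde P^2}q\,d\theta.
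$$

Now $\sqrt\sigma=\|K^{-1/2}Q\|_{\rm HS}$ and $K\ge\kappa_-I$. Using the triangle inequality and then letting $n_0\to\infty$, we obtain $\sigma/d\to c(r;\mu)$. Together with (a), this proves (b).

**Step 5: uniqueness of the profile.** Let $f$ be smooth with compact support in $(0,\infty)$. For small $\varepsilon>0$, both functions $w=1/x\pm\varepsilon f$ are nonnegative and convex. Apply Eq. (16) to both and subtract the limit $\sigma/d\to c(r;\mu)$. This gives Eq. (18). Uniform approximation extends it to continuous $f$, because $d^{-1}\sum_i\Omega_i^2\le\kappa_+\sigma/d$ is bounded. ∎

### C. Interpretation of the result

The asymptotically optimal drift (20) is feedforward in the site coordinates. Its relaxation eigenvalues are real, but its virtual dynamics oscillates. For every even Lipschitz function $F$ with $F(0)=0$,

$$
\frac1d\sum_kF(2\pi\chi_k)J_k\to\frac p\pi\int_0^\pi\frac{F(\tilde q)}q\,d\theta.
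$$

To see this, write the left-hand side as $d^{-1}\operatorname{tr}[K^{-1}F(\mathrm iQ)]$ and use Eq. (21), recalling that Lipschitz functions of Hermitian matrices are Lipschitz in the Hilbert–Schmidt norm. Equation (14) is thus the mode decomposition (3) of the optimal system, with

$$
2\pi|\chi|=|\tilde q(\theta)|,\qquad J=1/q(\theta).
$$

The optimal frequencies and the equilibrium rates form a Kramers–Kronig pair. Part (c) shows that all asymptotically optimal drifts distribute their dissipation over the equilibrium rates in the same way.

The virtual frequencies also limit relaxation at finite times. The function $U=-e^{-tx}\cos\min(t|y|,\pi)$ is admissible: it is $C^1$ and piecewise subharmonic, and its derivative in $y^2$ is nonincreasing. Theorem 1 therefore gives, for every system (1) and every $t\ge0$,

$$
\langle\boldsymbol x_0^\top\Sigma^{-1}\boldsymbol x_t\rangle=\operatorname{tr}e^{-t\Gamma}\ge\sum_ie^{-t\kappa_i}\cos\min(t\Omega_i,\pi). \tag{22}
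$$

## VI. Examples

### A. Example 1: Two time scales

Suppose that half of the rates equal $\kappa_a$ and half equal $\kappa_b=\kappa_a+h$, with $h>0$. Put $r=\kappa_a+th$, where $0<t\le1/2$. Then $p=1/[2(1-t)]$, and $\mathcal O$ is a strip without slits.

The motion exits on the left or right with probability $1-t$ or $t$. The conditional mean exit times are $h^2t(2-t)/3$ and $h^2(1-t^2)/3$, respectively, and these equal the conditional means of $Y_T^2$. Hence

$$
c(r;\mu)=\frac{h^2t}6\Big(\frac{2-t}{\kappa_a}+\frac{1+t}{\kappa_b}\Big). \tag{23}
$$

For $d=2$, reaching the rate $r$ requires exactly $Q_{12}^2\ge h^2t(1-t)$. The least cost per mode is therefore $\frac12h^2t(1-t)(\kappa_a^{-1}+\kappa_b^{-1})$. At the maximal rate, $t=1/2$, this equals Eq. (23), so the bound is attained already in two dimensions.

At smaller rates, coupling many modes is cheaper than accelerating pairs separately. As $t\to0$, the saving lies between one third and one half.

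### B. Example 2: Broad spectra near criticality

Consider a long ring of identical beads, tethered and coupled to their nearest neighbors by springs. At the maximal rate, $q=\bar\kappa-h\cos\theta$, where $h$ is half the width of the spectrum. Then $\tilde q=-h\sin\theta$, and

$$
c(\bar\kappa;\mu)=\tfrac12\big(\sqrt{\kappa_{\max}}-\sqrt{\kappa_{\min}}\big)^2.
$$

By continuity of Eq. (14), this is the limit of the optimal cost per mode as $r\uparrow\bar\kappa$. It stays finite when the equilibrium relaxation time $1/\kappa_{\min}$ diverges.

To see when this happens more generally, take $\kappa(s)=\varepsilon+s^\alpha$ with $\alpha>0$. Fix $0<r<1/(1+\alpha)$, and let $\varepsilon\to0$ after $d\to\infty$. Then $p^\alpha=(1+\alpha)(r-\varepsilon)$. With $q_0=(\theta/\pi)^\alpha$, monotone convergence gives

$$
c(r;\mu)\to[(1+\alpha)r]^{1+1/\alpha}\,\frac1\pi\int_0^\pi\frac{\tilde q_0^2}{q_0}\,d\theta. \tag{24}
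$$

By Eq. (13), $|\tilde q_0|$ is at least a positive multiple of $\sin\theta$. The integral therefore diverges for $\alpha\ge3$.

In the other direction, Privalov's theorem states that the Hilbert transform preserves Hölder classes of exponent below one. Since $\tilde q_0$ is odd, $\tilde q_0=O(\theta^\beta)$ for every $0<\beta<\min(\alpha,1)$. The integral therefore converges for $\alpha<3$. Thus linear driving removes critical slowing down at finite dissipation per mode exactly when $\alpha<3$.

## VII. Discussion

### A. Relation to earlier bounds

Nagayama, Kolchinsky and Ito [7] wrote

$$
\sigma=\sum_k\frac{(\operatorname{Im}\gamma_k)^2}{x_k}+\sigma^{\rm nn},
$$

where $x_k=\operatorname{Re}\gamma_k$ is listed in increasing order. They proved that $\sigma^{\rm nn}\ge\kappa_d^{-1}\sum_k(x_k-\kappa_k)^2$. In Example 1, with $d=2$ and $t=1/2$, the true cost exceeds this bound by the factor $(1+\kappa_b/\kappa_a)/2$.

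Applying Itô's formula to $y^2/x-2x\ln x$ in Theorem 2 gives the exact expression

$$
\sigma^{\rm nn}=2\sum_k(\kappa_k\ln\kappa_k-x_k\ln x_k)+d\,\mathbb E\int_0^T\frac{Y_t^2}{X_t^3}\,dt. \tag{25}
$$

The first term alone implies their bound. Indeed, the $\kappa_k$ majorize the $x_k$, and $2x\ln x-x^2/\kappa_d$ is convex on $(0,\kappa_d]$. The first term is therefore at least $\kappa_d^{-1}\sum_k(\kappa_k^2-x_k^2)$, which is at least $\kappa_d^{-1}\sum_k(\kappa_k-x_k)^2$ by summation by parts.

### B. Relation to earlier mathematical methods

Bases in which $K$ has constant diagonal underlie the known constructions of the fastest drift [5]. Our construction selects a basis that also minimizes dissipation asymptotically.

The analogy between the triangular operation (20) and the Hilbert transform goes back to Matsaev, Gohberg and Krein [13]. Long [14] recently obtained sharp Schatten-norm comparisons between the two Hermitian parts of an operator, with correction terms involving its eigenvalues. Those comparisons use homogeneous majorants. The entropy production rate requires information about how $Q$ is distributed over the eigenvectors of $K$, which Theorem 1 supplies. The optimality argument in Sec. V B is also analogous to Rost's theorem on Root's stopping rule [15].

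### C. Limitations

The optimization is over linear drifts with unrestricted couplings. Nonlinear driving may achieve a different cost, and constraints on connectivity may raise it. At fixed dimension, Eq. (15) is not always attained, as Example 1 shows. Finally, the spectral gap describes decay at long times, and a long feedforward chain can have a long transient. Equation (22) constrains that regime, but we have not determined the least dissipation needed to reach a prescribed accuracy in a prescribed finite time.

## Appendix A: Proof of Lemma 1

For $x\notin\{\kappa_i\}$, define

$$
\rho(x,m)=\frac1\pi\sum_\lambda(\operatorname{Im}\lambda)_+,
$$

where $\lambda$ runs over the eigenvalues of $(K-xI)^{-1}(M-mI)$. If $\lambda$ is nonreal with eigenvector $\boldsymbol v$, then $\boldsymbol v^*(M-mI)\boldsymbol v=\lambda\,\boldsymbol v^*(K-xI)\boldsymbol v$ forces both quadratic forms to vanish. Thus $\rho=0$ outside $W$.

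We first show that, for invertible $M$,

$$
\int\rho(x,0)\,dx=\operatorname{tr}M_+-\sum_i(M_{ii})_+. \tag{A1}
$$

For $\operatorname{Im}z>0$, the matrix $(K-zI)^{-1}M$ has no real eigenvalue. Indeed, for real $\lambda$, the imaginary part of $\boldsymbol v^*M\boldsymbol v=\lambda\,\boldsymbol v^*(K-zI)\boldsymbol v$ gives $\lambda=0$, contrary to invertibility. The sum $h(z)$ of its eigenvalues in the upper half-plane is therefore holomorphic, with $\operatorname{Im}h\ge0$.

As $y\to\infty$, we have $y(K-\mathrm iyI)^{-1}M\to\mathrm iM$, so $yh(\mathrm iy)\to\mathrm i\operatorname{tr}M_+$. By the Herglotz representation, $h$ is the Cauchy transform of a positive measure of mass $\operatorname{tr}M_+$.

Away from the $\kappa_i$, the function $\operatorname{Im}h$ extends continuously to the real axis, so the measure has density $\rho(x,0)$ there. As $y\downarrow0$,

$$
y(K-\kappa_iI-\mathrm iyI)^{-1}M\to\mathrm i\,\boldsymbol e_i\boldsymbol e_i^\top M.
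$$

Hence the atom at $\kappa_i$ has mass $(M_{ii})_+$. This proves Eq. (A1).

Now replace $M$ by $M+aK-cI$. Since

$$
(K-xI)^{-1}(M+aK-cI)=(K-xI)^{-1}[M-(c-ax)I]+aI,
$$

we obtain, for all but finitely many real $c$,

$$
\int\rho(x,c-ax)\,dx=\operatorname{tr}(M+aK-cI)_+-\sum_i(M_{ii}+a\kappa_i-c)_+.
$$

The right-hand side is continuous and compactly supported in $c$, so $\rho$ is integrable. Multiply by $f''(c)$ and integrate over $c$. Taylor's formula gives Eq. (6) for $b=1$, since the affine terms cancel. Rescaling covers $b\ne0$, and the case $b=0$ is immediate. ∎

## Appendix B: Removal of the regularization

Since $\rho$ is integrable, it suffices to show that $V_\varepsilon$ and its derivatives up to order two converge boundedly on $E$ to those of $V$.

Split $\eta$ with a smooth symmetric cutoff. The first part is supported in $|\operatorname{Im}s|\le\sqrt\delta/2$. For these $s$, the function $\ell_s$ does not vanish near $E$, and the convergence is immediate.

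The remainder consists of a smooth compactly supported density $\varphi$ in the upper half-plane and its mirror image, which contribute equally. Substituting $s=z+\xi$, we write their total contribution as

$$
\int\varphi(z+\xi)\,\Psi_\varepsilon\big(\ln|\xi|+\ln|\xi+2\mathrm iy|\big)\,d^2\xi,\qquad
\Psi_\varepsilon(t)=t+\operatorname{arsinh}(\varepsilon e^{-t}).
$$

On the support, $|\xi+2\mathrm iy|\ge y$. For $\varepsilon\le1$, we have $|\Psi_\varepsilon(t)|\le|t|+1$. The derivatives $\Psi_\varepsilon'$ and $\Psi_\varepsilon''$ are uniformly bounded and converge pointwise to $1$ and $0$. Since $\ln|\xi|$ is locally integrable, dominated convergence applies after up to two differentiations in $(x,y)$. ∎

## Appendix C: Proof of Theorem 2(b)

By dominated convergence, we may assume that the motion up to time $T$ stays in a compact subset of an open rectangle $R$ whose closure lies in the strip.

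For $F$ continuous on $\bar R$, define

$$
\hat F(z)=\inf_\phi\int_0^{2\pi}F(\phi(e^{\mathrm i\theta}))\frac{d\theta}{2\pi}.
$$

The infimum runs over functions holomorphic near the closed unit disc that map it into $R$ and satisfy $\phi(0)=z$. By Taylor approximation, polynomials suffice. Poletsky's theorem [16] states that $\hat F$ is subharmonic. Since $\hat F\le F$, optional stopping gives

$$
\hat F(z)\le\mathbb E[F(Z_T)\mid Z_0=z].
$$

By the Hahn–Banach theorem, the conditional law of $Z_T$ is a weak limit of rational convex combinations of the boundary laws of such polynomials.

For one polynomial $\phi$, take $\Gamma=\phi(S_n)$, where $S_n$ is the nilpotent $n\times n$ shift. All its eigenvalues equal $\phi(0)$. Its Hermitian and anti-Hermitian parts $K$ and $Q$ are banded Toeplitz matrices with symbols $\operatorname{Re}\phi$ and $\mathrm i\operatorname{Im}\phi$. In particular, the spectrum of $K$ lies in $(x_-,x_+)$.

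As $n\to\infty$, the normalized traces of $f(K)$ and $f(K)Q^*Q$ converge to the circle averages of $f(\operatorname{Re}\phi)$ and $f(\operatorname{Re}\phi)(\operatorname{Im}\phi)^2$. This follows from bandedness for polynomial $f$, and from uniform approximation for continuous $f$.

Direct sums realize the convex combinations. Finally, replace each complex block by its real form, which is unitarily equivalent to $\Gamma\oplus\bar\Gamma$. Setting $\Sigma=I$, $D=K$ and $DA=-\Gamma$ gives the required systems. ∎

## References

1. D. Sekizawa, S. Ito, and M. Oizumi, Decomposing thermodynamic dissipation of linear Langevin systems via oscillatory modes and its application to neural dynamics, Phys. Rev. X **14**, 041003 (2024).
2. D. Sekizawa, S. Ito, and M. Oizumi, Koopman mode decomposition of thermodynamic dissipation in nonlinear Langevin dynamics, arXiv:2510.21340.
3. D. Melanson *et al.*, Thermodynamic computing system for AI applications, Nat. Commun. **16**, 3757 (2025).
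4. C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Accelerating Gaussian diffusions, Ann. Appl. Probab. **3**, 897 (1993).
5. T. Lelièvre, F. Nier, and G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, J. Stat. Phys. **152**, 237 (2013).
6. A. Kolchinsky, N. Ohga, and S. Ito, Thermodynamic bound on spectral perturbations, with applications to oscillations and relaxation dynamics, Phys. Rev. Res. **6**, 013082 (2024).
7. R. Nagayama, A. Kolchinsky, and S. Ito, Oscillatory-nonnormal decomposition of dissipation in Ornstein–Uhlenbeck processes, arXiv:2606.07263.
8. O. Heinävaara, Tracial joint spectral measures, arXiv:2310.03227.
9. H. R. Stahl, Proof of the BMV conjecture, Acta Math. **211**, 255 (2013).
10. J. R. Baxter and R. V. Chacon, Compactness of stopping times, Z. Wahrsch. Verw. Gebiete **40**, 169 (1977).
11. R. Gross, A conformal Skorokhod embedding, arXiv:1905.00852.
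12. A. Baernstein II, Integral means, univalent functions and circular symmetrization, Acta Math. **133**, 139 (1974).
13. I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (American Mathematical Society, 1970).
14. Z. Long, Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections, arXiv:2610.10158.
15. H. Rost, Skorokhod stopping times of minimal variance, Séminaire de Probabilités X, 194 (1976).
16. E. A. Poletsky, Plurisubharmonic functions as solutions of variational problems, Proc. Sympos. Pure Math. **52**, Part 1, 163 (1991).
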